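# Exact elimination of a fixed number of second-order cones from rational formulations of rational polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose a polytope with rational vertices is the projection of a set defined, with rational data, by linear constraints and a fixed number of second-order cones of arbitrary dimension. We show that it is exactly the projection of a rational polyhedron whose description is polynomial in the length of the data and of a longest vertex. No constraint qualification is needed. For a single cone and rational data we also treat irrational vertices. Up to a polynomial in the length of the data, the number of linear inequalities needed is then polynomially related to the number of independent square roots among the vertices. Both results concern the existence of formulations.

## 1 Introduction

The subject of this paper is the class of convex sets of the form

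$$\mathcal C=\{\mathbf{Gx}:\ \mathbf{Hx}=\mathbf g,\ \ \mathbf{Ex}\ge\mathbf 0,\ \ \mathbf D_\kappa\mathbf x\succeq\mathbf 0,\ \kappa=1,\dots,k\}\subset\mathbf R^d, \tag{1}$$

where $\mathbf x\in\mathbf R^n$, the matrix $\mathbf E$ has $l$ rows, and $\mathbf y=(y_0,\bar{\mathbf y})\succeq\mathbf 0$ means $y_0\ge\|\bar{\mathbf y}\|$. Each $\mathbf D_\kappa$ has at least two rows, and $p$ denotes their total number of rows. We call (1) a *formulation* of $\mathcal C$ with $k$ cones, and a *linear formulation* when $k=0$. Unless stated otherwise the data are rational, and $L$ denotes their *length*, i.e. the number of bits needed to write all entries.

Formulations with many linear constraints and few cones describe linear programs (LPs) in which the cost, or a few rows, are subject to ellipsoidal uncertainty [3]. Erdoğan and Iyengar [8] asked whether problems with one cone can be solved efficiently by an active set method, as quadratic programs are. Their method rests on an observation of Alizadeh and Goldfarb [1]: without linear inequalities, the optimal solution has a closed form containing one square root. We ask the corresponding question for formulations. When can a few cones be replaced, with no error, by a small number of linear inequalities?

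The approximate version of this question was answered by Ben-Tal and Nemirovski [4], who replace the cones by $O(p\log(1/\epsilon))$ inequalities at relative error $\epsilon$. Kocuk [17] achieves this with rational coefficients. These constructions need not reproduce $\mathcal C$ for any $\epsilon>0$, even when $\mathcal C$ is a polytope.

Exact formulations correspond to factorizations of slack matrices [26, 12]. Through this correspondence, Fawzi and Parrilo [9] ruled out small second-order cone formulations of the cut polytope. In the other direction, Fawzi, Saunderson and Parrilo [10] found polytopes whose semidefinite formulations are asymptotically smaller than their linear ones. Exact representations of polytopes as Minkowski differences are derived from optimization algorithms in [24], but these can be exponentially smaller than any linear formulation [5]. We know of no earlier general result that removes cones exactly at polynomial cost.

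Our main result, Theorem 1, does so for every fixed $k$. Given a rational formulation (1) and a bound $B$, there is a rational linear formulation of length $p^{O(k)}(L+B)^{O(1)}$ that retains every rational point of $\mathcal C$, and every valid rational inequality, of length at most $B$. In particular, a 0/1 polytope with a polynomial-length formulation using a fixed number of cones has an exact polynomial-length linear formulation.

For $k=1$, Theorem 2 describes what happens when $\mathcal C$ is a polytope with irrational vertices. The vertices generate a field of degree $2^\sigma$, and the number of linear inequalities needed lies between $\Omega(\sqrt{\sigma/\log\sigma})-d-1$ and $(L+\sigma)^{O(1)}$. Thus the square root in the closed form is the only obstacle to removing a single cone.

The main difficulty is that a rational point may have only irrational preimages. For example, the two constraints $(3,1,2x)\succeq\mathbf 0$ and $(x,1,1)\succeq\mathbf 0$ force $x=\sqrt2$. The number fields involved can vary from point to point, and a small LP cannot contain them all. In Section 2 we write each slack as an identity in a tensor product of two such fields. In Section 3 we show that a polyhedral approximation of the cones can absorb certain small errors exactly. In Section 4 we map the identity to the rationals in such a way that only errors of this kind arise. Section 5 treats a single cone.

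The folding identity in Section 3 is a form of the reflection technique of [4, 15, 11], and the use of Boolean circuits there adapts an idea of Hrubeš [14]. The lower bound in Section 5 combines the parameter count of [11] with the dimension argument of [22, 19].

Our results do not cover formulations with arbitrary real data, and the bound is not polynomial when $k$ is unrestricted. We also do not give an efficient algorithm for finding the linear formulation.

## 2 Formulation of the slack matrix

Sections 2–4 prove the following result. All implied constants in the paper are absolute.

**Theorem 1** *Let $\mathcal C$ be given by a rational formulation (1) of length $L$ with $k\ge1$ cones of total dimension $p$. For every positive integer $B$ there is a polyhedron $\mathcal P\subset\mathbf R^d$, with a rational linear formulation of length $p^{O(k)}(L+B)^{O(1)}$, such that*

*(a) every rational point of $\mathcal C$ of length at most $B$ lies in $\mathcal P$, and*

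*(b) every rational linear inequality of length at most $B$ that is valid for $\mathcal C$ is valid for $\mathcal P$.*

**Corollary 1** *If, in addition, $\mathcal C$ is a polytope whose vertices are rational of length at most $B$, then $\mathcal C$ has a rational linear formulation of length $p^{O(k)}(L+B)^{O(1)}$.*

**Proof:** The polytope is defined by inequalities of length $O(d^2B)$ [21, Theorem 10.2]. Apply Theorem 1 with this larger bound. Then (a) gives $\mathcal C\subset\mathcal P$ and (b) gives $\mathcal P\subset\mathcal C$. ■

Let $\mathbf z_j$ range over the points in (a). We assume that there is at least one, since otherwise $\mathcal P=\emptyset$ will do. Let $c_{i0}+\mathbf c_i^T\mathbf z\ge0$ range over the inequalities in (b). The *slack matrix* is $S_{ij}=c_{i0}+\mathbf c_i^T\mathbf z_j$. We use the easy direction of the theorem of Yannakakis [26].

**Claim 1** *Suppose every row of $\mathbf S$ is a non-negative combination of $r$ non-negative vectors, called generators. Then some polyhedron satisfying (a) and (b) has a real linear formulation with $r$ inequalities. If the generators are rational, the formulation is rational, with length polynomial in $r$, $d$, $B$ and the length of a longest entry of a generator.*

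**Proof:** Let $\mathbf w_j\in\mathbf R^r_+$ list the $j$-th entries of the generators, and put

$$\mathcal P=\{\mathbf z:\ (\mathbf z,\mathbf w)\in\operatorname{aff}\{(\mathbf z_j,\mathbf w_j)\}_j\ \text{ for some }\mathbf w\ge\mathbf 0\}.$$

Clearly (a) holds. On the affine hull, each $c_{i0}+\mathbf c_i^T\mathbf z$ equals a non-negative combination of the entries of $\mathbf w$, which gives (b). The hull is spanned by at most $d+r+1$ of the points, which gives the bound on the length. ■

### 2.1 Short points and certificates

Put $\Lambda=p^k(L+B)$. We write $\mathrm{poly}$ for any quantity bounded by $\Lambda^{O(1)}$. A real vector is *short* if it has $\mathrm{poly}$ entries, the entries together generate a number field of degree $\mathrm{poly}$, and each has logarithmic Weil height $\mathrm{poly}$. We use the following standard consequences of the height inequalities [6, Chapter 1].

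(H1) Sums, products, quotients and determinants of size $\mathrm{poly}$ formed from the entries of a short vector are short. The concatenation of two short vectors is short.

(H2) A non-zero short number has absolute value between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$, and its minimal polynomial has length $\mathrm{poly}$. Hence there are $2^{\mathrm{poly}}$ short vectors.

(H3) If $\alpha$ and $a\in\mathbf Q(\alpha)$ are short, the coordinates of $a$ in the power basis of $\alpha$ have length $\mathrm{poly}$. Indeed, they solve the linear system given by the traces of the numbers $a\alpha^e$.

(H4) A feasible system of linear equations and weak or strict inequalities, whose coefficients form a short vector, has a short solution in the field of its coefficients. This follows from Cramer's rule and (H1).

Grigoriev and Pasechnik [13, Theorem 1.2] prove the following. Let $Q:\mathbf R^{n'}\to\mathbf R^{k'}$ be a quadratic map and $f$ a polynomial of degree $d'$, both with integer coefficients of length at most $\tau$. Then every connected component of $\{f\circ Q=0\}$ contains a point $(g_1(\alpha),\dots,g_{n'}(\alpha))/g_0(\alpha)$, where $\alpha$ is a real root of a non-zero polynomial $g$. The polynomials $g,g_0,\dots,g_{n'}$ have degree $(d'n')^{O(k')}$ and integer coefficients of length $\tau(d'n')^{O(k')}$. Adding squared slack variables and taking $f$ to be a sum of squares gives the next lemma.

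**Lemma 1** *A feasible system of at most $4k$ quadratic inequalities in at most $2p$ variables, with rational coefficients of length $\mathrm{poly}$, has a short solution.*

The linear inequalities are removed by passing to an active set.

**Lemma 2** *Let $\mathcal Y$ be a rational polyhedron and $\mathbf M$ a rational matrix with at most $p$ rows, both of length $\mathrm{poly}$. Let $\mathcal K$ be convex, and suppose $\mathcal X=\{\mathbf x\in\mathcal Y:\mathbf{Mx}\in\mathcal K\}$ is non-empty. Then there is a rational affine map $\mathbf x(\boldsymbol\xi)$ on $\mathbf R^p$, of length $\mathrm{poly}$, such that $\mathbf{Mx}(\boldsymbol\xi)\in\mathcal K$ for some $\boldsymbol\xi$, and $\mathbf x(\boldsymbol\xi)\in\mathcal X$ for every such $\boldsymbol\xi$.*

**Proof:** Choose $\bar{\mathbf x}\in\mathcal X$ with a maximal set of active inequalities. Let $\mathcal A$ be the affine space on which these inequalities, and the equations of $\mathcal Y$, hold with equality. Suppose $\mathbf x\in\mathcal A$ and $\mathbf{Mx}\in\mathcal K$. If $\mathbf x\notin\mathcal Y$, the segment from $\bar{\mathbf x}$ to $\mathbf x$ contains a point of $\mathcal X$ with a larger active set. Hence $\mathbf x\in\mathcal X$. Gaussian elimination gives an affine map $\mathbf x(\cdot)$ into $\mathcal A$ with $\mathbf{Mx}(\mathbf R^p)=\mathbf M\mathcal A$. ■

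Let $\mathcal F$ be the set of feasible $\mathbf x$ in (1). Any cone with $\mathbf D_\kappa\mathcal F=\{\mathbf 0\}$ can be replaced by equations, so we assume there is none. Let $Z$ be the set of $\kappa$ for which no $\mathbf x\in\mathcal F$ has $\mathbf D_\kappa\mathbf x\succ\mathbf 0$. For $\kappa\in Z$, the convex set $\mathbf D_\kappa\mathcal F$ lies in the boundary of the cone, and therefore in a ray $\mathbf R_+(1,\mathbf u^\kappa)$ with $\|\mathbf u^\kappa\|=1$.

Replacing these cones by their rays leaves $\mathcal F$ unchanged. By averaging, the remaining cones are strictly feasible at a common point. Strong duality does not require strict feasibility of polyhedral constraints [20, Sections 20 and 28]. Hence each inequality $i$ has a *certificate* $(a_0,\mathbf a,\mathbf y,\boldsymbol\eta)$, i.e. an identity in $\mathbf x$

$$c_{i0}+\mathbf c_i^T\mathbf{Gx}=a_0+\mathbf a^T\mathbf{Ex}+\sum_\kappa\mathbf y_\kappa^T\mathbf D_\kappa\mathbf x+\boldsymbol\eta^T(\mathbf{Hx}-\mathbf g),\qquad (a_0,\mathbf a)\ge\mathbf 0, \tag{2}$$

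in which $\mathbf y_\kappa\succeq\mathbf 0$ for $\kappa\notin Z$, and $\mathbf y_\kappa^T(1,\mathbf u^\kappa)\ge0$ for $\kappa\in Z$.

**Lemma 3** *Each $\mathbf z_j$ has a short preimage in $\mathcal F$, the vector $(\mathbf u^\kappa)_{\kappa\in Z}$ is short, and each inequality $i$ has a short certificate.*

**Proof:** A cone constraint is equivalent to two inequalities of degree at most two. The first statement therefore follows from Lemmas 1 and 2.

Next, consider the feasible system

$$\mathbf{Hx}=\tau\mathbf g,\quad \mathbf{Ex}\ge\mathbf 0,\quad\tau\ge1,\quad(\mathbf D_\kappa\mathbf x)_0\ge1\ \ (\kappa\in Z),\quad\mathbf D_\kappa\mathbf x\succeq\mathbf 0\ \ (\text{all }\kappa).$$

In every solution, $\mathbf D_\kappa\mathbf x$ is a positive multiple of $(1,\mathbf u^\kappa)$ for $\kappa\in Z$. The same two lemmas give the second statement.

Let $\mathbf x(\boldsymbol\xi)$ be the map that Lemma 2 provides for this system. Apply Lemma 2 also to the set of certificates, with $\mathbf M$ selecting $\mathbf y$, and call the new parameter $\boldsymbol\zeta$. The system

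$$\mathbf D_\kappa\mathbf x(\boldsymbol\xi)\succeq\mathbf 0\ \ (\text{all }\kappa),\qquad\mathbf y_\kappa(\boldsymbol\zeta)\succeq\mathbf 0\ \ (\kappa\notin Z),\qquad\mathbf y_\kappa(\boldsymbol\zeta)^T\mathbf D_\kappa\mathbf x(\boldsymbol\xi)\ge0\ \ (\kappa\in Z)$$

is rational and feasible, and each of its solutions yields a certificate. Lemma 1 completes the proof. ■

### 2.2 Decomposing the slack matrix

Fix short preimages $\mathbf x_j$ and short certificates. Group the rows of $\mathbf S$ by the set $I=\{\kappa\notin Z:\mathbf y_\kappa\ne\mathbf 0\}$, and the columns by the set $J=\{\kappa\notin Z:\mathbf D_\kappa\mathbf x_j\ne\mathbf 0\}$. This divides $\mathbf S$ into at most $4^k\le\Lambda^2$ *blocks*. Generators for a block can be extended by zeros, so it suffices to treat one block.

For a real vector $\mathbf t$ we write $K_{\mathbf t}=\mathbf Q(\mathbf t)\subset\mathbf R$. Tensor products are taken over $\mathbf Q$.

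**Lemma 4** *In each block one can assign short vectors $\mathbf s=\mathbf s(i)$ and $\mathbf t=\mathbf t(j)$ in $[-1,1]^{p'}$, with $p'\le p$, to the rows and columns, and choose $R\subset\{1,\dots,p'\}$, so that the following holds. With $\delta_\ell=s_\ell\otimes1-1\otimes t_\ell$, we have in the ring $K_{\mathbf s}\otimes K_{\mathbf t}$*

$$S_{ij}\,(1\otimes1)=\sum_{\nu=1}^{\mathrm{poly}}a_\nu(i)\otimes b_\nu(j)+\sum_{\ell\in R}\big(\lambda_\ell(i)\otimes\mu_\ell(j)\big)\delta_\ell^2+\sum_{\ell\notin R}\big(\lambda_\ell(i)\otimes\mu_\ell(j)\big)\delta_\ell. \tag{3}$$

*Here $a_\nu,\lambda_\ell\in K_{\mathbf s}$ and $b_\nu,\mu_\ell\in K_{\mathbf t}$ are short, and $a_\nu,b_\nu\ge0$. For $\ell\in R$ we have $\lambda_\ell,\mu_\ell>0$. For $\ell\notin R$, all the vectors $\mathbf s(i)$ and $\mathbf t(j)$ have the same $\ell$-th entry.*

**Proof:** For $\kappa\in I\cap J$, define $\mathbf s^\kappa$ and $\mathbf t^\kappa$ in the unit ball by

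$$\mathbf y_\kappa=2\lambda_\kappa(1,-\mathbf s^\kappa),\qquad\mathbf D_\kappa\mathbf x_j=\mu_\kappa(1,\mathbf t^\kappa),\qquad\lambda_\kappa,\mu_\kappa>0.$$

For $\kappa\in Z$ put $\mathbf s^\kappa=\mathbf t^\kappa=\mathbf u^\kappa$. Let $\mathbf s$ and $\mathbf t$ be the concatenations of these vectors, and let $R$ index the entries that come from $I\cap J$.

With $\mathbf t$ fixed, consider the linear system in $(\mathbf x,\boldsymbol\mu)$ consisting of $\mathbf{Gx}=\mathbf z_j$, $\mathbf{Hx}=\mathbf g$, $\mathbf{Ex}\ge\mathbf 0$, and

- $\mathbf D_\kappa\mathbf x=\mu_\kappa(1,\mathbf t^\kappa)$, with $\mu_\kappa>0$ for $\kappa\in I\cap J$ and $\mu_\kappa\ge0$ for $\kappa\in Z$;
- $\mathbf D_\kappa\mathbf x=\mathbf 0$ for $\kappa\notin J\cup Z$.

It is feasible, so by (H4) it has a short solution over $K_{\mathbf t}$. Similarly, (2) has a short solution over $K_{\mathbf s}$ with

- $\mathbf y_\kappa=2\lambda_\kappa(1,-\mathbf s^\kappa)$ and $\lambda_\kappa>0$ for $\kappa\in I\cap J$;
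- $\mathbf y_\kappa^T(1,\mathbf s^\kappa)\ge0$ for $\kappa\in Z$, and $\mathbf y_\kappa=\mathbf 0$ for $\kappa\notin I\cup Z$.

We use these new solutions. They may violate a cone outside $(I\cap J)\cup Z$, but for such a cone either $\mathbf y_\kappa$ or $\mathbf D_\kappa\mathbf x$ is zero.

The data are rational, so we may regard (2) as an identity over $K_{\mathbf s}\otimes1$ and evaluate it at $1\otimes\mathbf x$. The left side becomes $S_{ij}(1\otimes1)$, because the inequality and $\mathbf z_j$ are both rational. The term in $\boldsymbol\eta$ vanishes, and the terms in $(a_0,\mathbf a)$ have the form $a_\nu\otimes b_\nu$. A cone $\kappa\in I\cap J$ contributes

$$\lambda_\kappa(1-\|\mathbf s^\kappa\|^2)\otimes\mu_\kappa+\lambda_\kappa\otimes\mu_\kappa(1-\|\mathbf t^\kappa\|^2)+\sum_\ell(\lambda_\kappa\otimes\mu_\kappa)\delta_\ell^2, \tag{4}$$

where $\ell$ runs over the entries of that cone. A cone $\kappa\in Z$ contributes

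$$\mathbf y_\kappa^T(1,\mathbf s^\kappa)\otimes\mu_\kappa-\sum_\ell(y_{\kappa\ell}\otimes\mu_\kappa)\delta_\ell.$$

Adding these terms gives (3). ■

## 3 Absorbing small errors

In this section $\mathcal T\subset[-1,1]^{p'}$ is any set of short vectors, called *labels*. Each row $i$ of a matrix carries a label $\mathbf s=\mathbf s(i)$, and each column $j$ carries a label $\mathbf t=\mathbf t(j)$.

We work with $N=4\Lambda^C$ binary digits, where $C$ is a large absolute constant that is chosen last. *No bound written as $\mathrm{poly}$ depends on $N$, and no exponent written as $O(1)$ depends on $C$.* A number is *tiny* if its absolute value is at most $2^{\mathrm{poly}-N}$. A matrix is *compact* if its rows are non-negative combinations of $N^{O(1)}$ non-negative generators.

Our basic example of a compact matrix is

$$w(i)w'(j)+f(i)f'(j)=\tfrac12(w+f)(w'+f')+\tfrac12(w-f)(w'-f'),\qquad |f|\le w,\quad|f'|\le w'. \tag{5}$$

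A second example comes from folding an interval. For $u\in[0,4]$ define $x_1(u)=u-2$ and $x_{\nu+1}(u)=|x_\nu(u)|-2^{1-\nu}$, so that $|x_\nu|\le2^{2-\nu}$. Writing $x^\pm=\max\{\pm x,0\}$, we have

$$(x-y)^2=(|x|-|y|)^2+4(x^+y^-+x^-y^+).$$

If $u$ is a multiple of $2^{-N}$, then $|x_{N+3}(u)|=2^{-N-1}$. Hence, for two such numbers,

$$(u-v)^2=4\sum_{\nu=1}^{N+3}\big(x_\nu^+(u)\,x_\nu^-(v)+x_\nu^-(u)\,x_\nu^+(v)\big). \tag{6}$$

Fix an integer $\beta=\mathrm{poly}$ that is large enough for Lemma 5 below. By (H2), there is a power of two $\eta\ge2^{-\mathrm{poly}}$ such that $2^{-\beta}/(4\eta)$ exceeds the total number of entries of all labels. Choose a multiple $\omega\in[0,2^{-\beta})$ of $4\eta$ such that every $t_\ell+\omega$ is at distance at least $2\eta$ from $2^{-\beta}\mathbf Z$. This is possible because each entry excludes at most one candidate.

The *code* of $\mathbf t$ is the list of signs of $x_\nu(t_\ell+2+\omega)$, for all $\ell$ and all $\nu\le\beta+2$. It does not depend on $N$, and reversing the recursion recovers each $t_\ell$ from it to within $2^{-\beta}$. For these $\nu$, the function $x_\nu$ has slope $\pm1$ and vanishes only on $2^{-\beta}\mathbf Z$. Moving $t_\ell$ by at most $\eta$ therefore preserves the signs and leaves $|x_\nu|\ge\eta$.

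A function $g:\mathcal T\to\{0,1\}$ is *shallow* if it is computed from the code by a Boolean circuit with fan-in two, size $N^{O(1)}$ and depth $\mathrm{poly}\cdot(\log N)^{O(1)}$. For large $C$ this depth is at most $N/4$. A function whose values have $N^{O(1)}$ binary digits is shallow if its sign and its digits are.

**Lemma 5** *For $\beta=\mathrm{poly}$ large enough, each label $\mathbf t$ can be given a short algebraic integer $\alpha_{\mathbf t}$ generating $K_{\mathbf t}$, and a positive integer $q_{\mathbf t}$ with $q_{\mathbf t}t_\ell\in\mathbf Z[\alpha_{\mathbf t}]$ for all $\ell$, such that the following hold.*

*(a) A circuit of size $\mathrm{poly}$ computes from the code the integer $q_{\mathbf t}$, the coordinates of each $q_{\mathbf t}t_\ell$ in the power basis, and minimal polynomials and isolating intervals for $\alpha_{\mathbf t}$ and each $t_\ell$.*

*(b) There are shallow functions $\hat\alpha_{\mathbf t}$ and $\hat t_\ell$, with values in $2^{-N}\mathbf Z$, that are within $2^{-N}$ of $\alpha_{\mathbf t}$ and $t_\ell$.*

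The proof assembles standard algorithms and is given in Appendix A.1.

A matrix is a *correction* if it is a sum of $N^{O(1)}$ matrices of the form

$$\big(g(\mathbf s)-g(\mathbf t)\big)f(i)f'(j), \tag{7}$$

where $g$ is a shallow Boolean function, $f$ is tiny and $|f'|\le1$. A correction remains one when its rows and columns are multiplied by numbers of absolute value at most $2^{\mathrm{poly}}$, since a power of two can be moved from $f'$ to $f$.

**Lemma 6** *Suppose all labels agree in the entries outside $R$. Let $w_\ell(i),w'_\ell(j)\ge2^{-\mathrm{poly}}$, and let $\mathbf X$ be a correction. Then the matrix*

$$\sum_{\ell\in R}w_\ell(i)\,w'_\ell(j)\,(\hat s_\ell-\hat t_\ell)^2+X_{ij} \tag{8}$$

*is compact. If the $w'_\ell$ and the factors $f'$ in $\mathbf X$ have rational entries of length $N^{O(1)}$, so do the generators.*

**Proof:** For a Boolean function $g$ put $d_g=|g(\mathbf s)-g(\mathbf t)|$. Let $h$ be the sum of $d_g$ over the bits of the code. We extract a multiple of $h$ from the first term of (8) and use it to absorb $\mathbf X$.

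(i) Expand each square by (6), with $u=\hat s_\ell+2+\omega$ and $v=\hat t_\ell+2+\omega$. This writes the first term of (8) as a sum of non-negative rank-one matrices $A(i)A'(j)$. For $\nu\le\beta+2$, both factors are at least $\gamma$ on their supports, where $\gamma\ge2^{-\mathrm{poly}}$ is a power of two. If $\chi$ and $\chi'$ are the indicators of these supports, then

$$AA'-\gamma^2\chi\chi'=(A-\gamma\chi)A'+\gamma\chi(A'-\gamma\chi')$$

has two generators. The products $\chi\chi'$ add up to $h$, because entries outside $R$ do not contribute to $h$. Thus the first term of (8) equals $\gamma^2h$ plus a compact matrix.

(ii) Let $g$ be shallow. We show that $2^{N/4}h-d_g$ is compact. Take as generators the indicators of the two values of each code bit at $\mathbf t$ and, for each gate of the circuit, the indicators of the four values of its pair of inputs. The matrix $h$ is generated by these, and so is $h-d_g$ when $g$ is a code bit or a constant. If $g$ is a gate of depth at most $\Delta$ with inputs $g'$ and $g''$, then

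$$2^\Delta h-d_g=(2^{\Delta-1}h-d_{g'})+(2^{\Delta-1}h-d_{g''})+(d_{g'}+d_{g''}-d_g).$$

The last term is non-negative, and each of its rows depends only on $(g'(\mathbf t),g''(\mathbf t))$. Induction on the depth proves the assertion.

(iii) Put $\epsilon=2^{-N/2}$. For a term (7) we have $|f|\le\epsilon$, and

$$\epsilon d_g+\big(g(\mathbf s)-g(\mathbf t)\big)ff'=g(\mathbf s)\big(1-g(\mathbf t)\big)(\epsilon+ff')+\big(1-g(\mathbf s)\big)g(\mathbf t)(\epsilon-ff').$$

This matrix is compact by (5). Adding $\epsilon$ times the matrix in (ii), we see that the term (7) plus $2^{-N/4}h$ is compact.

There are $N^{O(1)}$ terms, and $N^{O(1)}2^{-N/4}\le\gamma^2$ for large $C$. Hence $\gamma^2h+\mathbf X$ is compact, and so is (8). The generators used are $A'$, $A'-\gamma\chi'$, 0/1 vectors, and 0/1 vectors multiplied by $1\pm f'$. This proves the last statement. ■

The next lemma supplies the corrections that we need.

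**Lemma 7** *Let $\Gamma:\mathcal T\times\mathcal T\to\mathbf Q$ have tiny entries, rank $\mathrm{poly}$ and zero diagonal. Suppose $\Gamma(\mathbf s,\cdot)$ is shallow for each fixed $\mathbf s$. Then $\Gamma$ is a correction in which every $f'$ equals $1$.*

**Proof:** Among the square submatrices of order $\operatorname{rank}\Gamma$, choose one whose determinant has the largest absolute value. Let $\mathbf s_\nu$ be its rows. By Cramer's rule, $\Gamma(\mathbf s,\cdot)=\sum_\nu\theta_\nu(\mathbf s)\Gamma(\mathbf s_\nu,\cdot)$ with $|\theta_\nu|\le1$. Subtracting $\Gamma(\mathbf s,\mathbf s)=0$ gives

$$\Gamma(\mathbf s,\mathbf t)=\sum_\nu\theta_\nu(\mathbf s)\big(\Gamma(\mathbf s_\nu,\mathbf t)-\Gamma(\mathbf s_\nu,\mathbf s)\big).$$

Add a tiny power of two to $\Gamma(\mathbf s_\nu,\cdot)$ to make it non-negative, and expand it in binary. The digits are shallow, and only digits with tiny place value occur. Each digit contributes one term (7). ■

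## 4 Recovering a linear formulation

We now prove Theorem 1. Fix a block, and let $\mathcal T$ consist of the vectors $\mathbf s(i)$ and $\mathbf t(j)$ of Lemma 4. Let $m=\mathrm{poly}$ bound the degrees of their fields. For $a\in K_{\mathbf s}$, let $[a]_e$, $0\le e<m$, denote its coordinates in the power basis of $\alpha_{\mathbf s}$, padded with zeros.

Define $\mathbf Q$-linear maps from $K_{\mathbf t}$ to $\mathbf Q$ by

$$\varphi_{\mathbf t}(b)=\sum_e[b]_e\,\hat\alpha_{\mathbf t}^{\,e},\qquad\psi_{\mathbf t,e}(b)=\varphi_{\mathbf t}(\alpha_{\mathbf t}^eb)-\hat\alpha_{\mathbf t}^{\,e}\,\varphi_{\mathbf t}(b).$$

If $b$ is short, then (H2) and (H3) show that $\varphi_{\mathbf t}(b)-b$ is tiny. Consequently $\psi_{\mathbf t,e}(b)$ is tiny as well. Next, define a $\mathbf Q$-linear map $\Phi_{\mathbf{st}}:K_{\mathbf s}\otimes K_{\mathbf t}\to\mathbf Q$ by

$$\Phi_{\mathbf{st}}(a\otimes b)=\varphi_{\mathbf s}(a)\varphi_{\mathbf t}(b)+\sum_{e<m}[a]_e\,\psi_{\mathbf t,e}(b). \tag{9}$$

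It has three properties.

(P1) $\Phi_{\mathbf{st}}(1\otimes1)=1$.

(P2) $\Phi_{\mathbf{st}}(a\otimes b)-ab$ is tiny when $a$ and $b$ are short.

(P3) $\Phi_{\mathbf{tt}}(a\otimes b)=\varphi_{\mathbf t}(ab)$. In particular, $\Phi_{\mathbf{tt}}$ vanishes on all multiples of $\delta_\ell$.

For (P3), note that when $\mathbf s=\mathbf t$ the sum in (9) equals $\varphi_{\mathbf t}(ab)-\varphi_{\mathbf t}(a)\varphi_{\mathbf t}(b)$. Multiplication $K_{\mathbf t}\otimes K_{\mathbf t}\to K_{\mathbf t}$ is a ring homomorphism that sends $\delta_\ell$ to zero.

Apply $\Phi_{\mathbf{st}}$ to (3). By (P1), the left side becomes exactly $S_{ij}$. The next two lemmas deal with the right side.

**Lemma 8** *For each $\nu$, the matrix $\Phi_{\mathbf{st}}(a_\nu(i)\otimes b_\nu(j))$ is compact. Its generators have rational entries of length $N^{O(1)}$.*

**Proof:** Write $a=a_\nu(i)$ and $b=b_\nu(j)$. The right side of (9) is the sum over $e<m$ of the matrices $ww'+ff'$ with

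$$w=\varphi_{\mathbf s}(a)/m,\qquad w'=\varphi_{\mathbf t}(b),\qquad f=2^{-N/2}[a]_e,\qquad f'=2^{N/2}\psi_{\mathbf t,e}(b).$$

If $a=0$, then $w=f=0$. If $a>0$, then $w\ge2^{-\mathrm{poly}}$ by (H2), while $|f|\le2^{\mathrm{poly}-N/2}$. So $|f|\le w$ in both cases. Likewise $|f'|\le w'$, and (5) applies. ■

**Lemma 9** *The image under $\Phi_{\mathbf{st}}$ of the last two sums in (3) is a compact matrix. Its generators have rational entries of length $N^{O(1)}$.*

**Proof:** For any two labels, define $\mathbf Q$-bilinear forms on $K_{\mathbf s}\times K_{\mathbf t}$ by

$$\Delta_\ell(\lambda,\mu)=\begin{cases}\Phi_{\mathbf{st}}\big((\lambda\otimes\mu)\delta_\ell^2\big)-\varphi_{\mathbf s}(\lambda)\varphi_{\mathbf t}(\mu)(\hat s_\ell-\hat t_\ell)^2,&\ell\in R,\\[2pt] \Phi_{\mathbf{st}}\big((\lambda\otimes\mu)\delta_\ell\big),&\ell\notin R.\end{cases}$$

The matrix in question has the form (8), with

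$$w_\ell=\varphi_{\mathbf s}(\lambda_\ell),\qquad w'_\ell=\varphi_{\mathbf t}(\mu_\ell),\qquad X_{ij}=\sum_\ell\Delta_\ell(\lambda_\ell(i),\mu_\ell(j)).$$

For $\ell\in R$ the weights are at least $2^{-\mathrm{poly}}$, since $\lambda_\ell$ and $\mu_\ell$ are short and positive. It remains to show that $\mathbf X$ is a correction. By bilinearity,

$$X_{ij}=\sum_\ell\sum_{e,e'<m}\frac{[\lambda_\ell(i)]_e}{q_{\mathbf s}^2}\,\frac{[\mu_\ell(j)]_{e'}}{q_{\mathbf t}^2}\,\Gamma_{\ell ee'}(\mathbf s,\mathbf t),\qquad\Gamma_{\ell ee'}(\mathbf s,\mathbf t)=\Delta_\ell\big(q_{\mathbf s}^2\alpha_{\mathbf s}^e,\ q_{\mathbf t}^2\alpha_{\mathbf t}^{e'}\big). \tag{10}$$

We check the hypotheses of Lemma 7 for $\Gamma=\Gamma_{\ell ee'}$.

(a) The diagonal is zero by (P3).

(b) The entries are tiny by (P2). For $\ell\in R$, both terms of $\Delta_\ell$ differ from $\lambda\mu(s_\ell-t_\ell)^2$ by a tiny amount. For $\ell\notin R$, the single term differs by a tiny amount from $\lambda\mu(s_\ell-t_\ell)=0$.

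(c) The argument of $\Phi_{\mathbf{st}}$ is a sum of at most three tensors $a(\mathbf s)\otimes b(\mathbf t)$, with $a(\mathbf s)\in\mathbf Z[\alpha_{\mathbf s}]$ and $b(\mathbf t)\in\mathbf Z[\alpha_{\mathbf t}]$. By (9), the rank of $\Gamma$ is at most $3(m+1)+3$.

(d) Since $\alpha_{\mathbf t}$ is an algebraic integer, $b(\mathbf t)$ and its products with $\alpha_{\mathbf t},\dots,\alpha_{\mathbf t}^{m-1}$ have integer coordinates. By Lemma 5(a), these are computed from the code by a circuit of size $\mathrm{poly}$. For fixed $\mathbf s$, the number $\Gamma(\mathbf s,\mathbf t)$ is obtained from these integers, from $\hat\alpha_{\mathbf t}$ and $\hat t_\ell$, and from dyadic constants, by $\mathrm{poly}$ additions and multiplications. All intermediate numbers have $N^{O(1)}$ digits, so each operation has depth $(\log N)^{O(1)}$ [25, Chapter 3]. Hence $\Gamma(\mathbf s,\cdot)$ is shallow.

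Thus each $\Gamma_{\ell ee'}$ is a correction. The row and column factors in (10) are rational of length $\mathrm{poly}$. Therefore $\mathbf X$ is a correction with rational factors $f'$ of length $\mathrm{poly}$, and Lemma 6 applies. ■

**Proof of Theorem 1:** By Lemmas 4, 8 and 9, every block of $\mathbf S$ has $N^{O(1)}$ generators with rational entries of length $N^{O(1)}$. There are at most $\Lambda^2$ blocks. Claim 1 gives a rational linear formulation of length $N^{O(1)}=p^{O(k)}(L+B)^{O(1)}$. ■

## 5 Single-cone formulations of irrational polytopes

In this section $k=1$, we write $\mathbf D=\mathbf D_1$, and $\mathcal C$ is a non-empty polytope whose vertices need not be rational. Let $\operatorname{xc}(\mathcal C)$ denote the least number of inequalities in a linear formulation of $\mathcal C$ with arbitrary real data.

The following lemma plays the role of the closed form in [1, 8], but needs no regularity assumption. It is proved in Appendix A.2.

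**Lemma 10** *Let a polytope have a rational single-cone formulation of length $L$. Then each vertex $\mathbf v$ satisfies $[\mathbf Q(\mathbf v):\mathbf Q]\le2$, and has a feasible preimage with entries in $\mathbf Q(\mathbf v)$ of height $L^{O(1)}$.*

The field $K$ generated by all the vertices therefore has degree $2^\sigma$ for some $\sigma\ge0$. Moreover, $K=\mathbf Q(\sqrt{d_1},\dots,\sqrt{d_\sigma})$ for positive integers $d_\nu$ of length $L^{O(1)}$.

**Theorem 2** *Let $\mathcal C\subset\mathbf R^d$ be a non-empty polytope with a rational single-cone formulation of length $L$, and let its vertices generate a field of degree $2^\sigma$. Then*

$$\sqrt{\frac{\sigma}{2\log_2(\sigma+2)}}-d-1\ \le\ \operatorname{xc}(\mathcal C)\ \le\ (L+\sigma)^{O(1)}.$$

For the upper bound we use Section 3 with $\Lambda=L+\sigma$. Nothing in that section depends on the earlier choice of $\Lambda$.

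**Lemma 11** *Let $\mathcal T\subset K\cap[-1,1]$ consist of short numbers of degree at most two. Then the matrix $\big((s-t)^2\big)_{s,t\in\mathcal T}$ is compact.*

**Proof:** Every quadratic subfield of $K$ is generated by a product of some of the $\sqrt{d_\nu}$. Hence each $t\in\mathcal T$ can be written as

$$t=\frac{n(t)}{q(t)},\qquad n=a+b\prod_{\nu=1}^\sigma\Big(1+(\sqrt{d_\nu}-1)e_\nu\Big),$$

with bits $e_\nu$ and integers $a$, $b$ and $q>0$ of length $\mathrm{poly}$.

These can be computed in polynomial time from the minimal polynomial and an isolating interval of $t$. The only issue is to find bits that make $\Delta\prod_\nu d_\nu^{e_\nu}$ a square, where $\Delta$ is the discriminant. Factor $\Delta,d_1,\dots,d_\sigma$ over a pairwise coprime base [2]. The product is a square exactly when every non-square member of the base has an even exponent, and this is a linear system modulo 2. By Lemma 5(a), the functions $a,b,q,e_\nu$ are therefore shallow.

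Now

$$s-t=\frac{n(s)-n(t)}{q(s)}-\frac{t\,\big(q(s)-q(t)\big)}{q(s)}.$$

Telescope the difference of the two products in $n(s)-n(t)$ one factor at a time. Then expand the differences of $a$, $b$ and $q$ in binary, after adding constants to make these integers non-negative. This writes $s-t$ as a sum of $\mathrm{poly}$ terms $(g(s)-g(t))f(s)f'(t)$, with $g$ shallow and $|f|,|f'|\le2^{\mathrm{poly}}$. Binary expansion writes $\hat s-\hat t$ as a sum of $O(N)$ such terms.

Since $s-\hat s$ and $t-\hat t$ are tiny, the matrix

$$(s-t)^2-(\hat s-\hat t)^2=\big[(s-\hat s)-(t-\hat t)\big]\big[(s-t)+(\hat s-\hat t)\big]$$

is a correction. Lemma 6 completes the proof. ■

**Proof of Theorem 2:** We begin with the upper bound. If no feasible point has $\mathbf{Dx}\succ\mathbf 0$, the cone can be replaced by a ray, and $\operatorname{xc}(\mathcal C)\le l+1$. Otherwise every valid inequality has a certificate (2) with $\mathbf y\succeq\mathbf 0$. The polytope

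$$\mathcal V=\{(c_0,\mathbf c)\in[-1,1]^{d+1}:\ c_0+\mathbf c^T\mathbf z\ge0\text{ for all }\mathbf z\in\mathcal C\}$$

then has a rational single-cone formulation of length $L^{O(1)}$. Its vertices have entries in $K$, and the corresponding inequalities define $\mathcal C$.

Form the slack matrix of the vertices of $\mathcal V$ against those of $\mathcal C$. Lemma 10, applied to both polytopes, gives certificates and preimages over subfields of $K$ of degree at most two, with heights $L^{O(1)}$. Write $\mathbf y=2\lambda(1,-\mathbf s)$ and $\mathbf{Dx}=\mu(1,\mathbf t)$, taking $\mathbf s=\mathbf 0$ if $\lambda=0$ and $\mathbf t=\mathbf 0$ if $\mu=0$.

Read (2) and (4) with ordinary products. They express the slack matrix as the sum of $l+3$ non-negative matrices of rank at most one and the $p-1$ matrices $\lambda(i)\mu(j)(s_\ell-t_\ell)^2$. The latter are compact by Lemma 11. The construction in Claim 1 gives the upper bound.

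For the lower bound, let $r=\operatorname{xc}(\mathcal C)$ and $\rho=r+d+1$. Since $\mathcal C$ is bounded, the projection in a linear formulation is constant along the lineality space. Passing to slack variables, we may write

$$\mathcal C=\{\mathbf z_0+\mathbf{Tw}:\ \mathbf{Aw}=\mathbf b,\ \mathbf w\in\mathbf R^r_+\},$$

where $\mathbf A$ has full row rank. Let $\boldsymbol\theta$ list the at most $\rho^2$ entries of $(\mathbf z_0,\mathbf T,\mathbf A,\mathbf b)$.

Choose vertex coordinates $\gamma_1,\dots,\gamma_\sigma$ that generate $K$. Their $2^\sigma$ subset products are linearly independent over $\mathbf Q$. Each vertex is the image of a basic solution, so $\gamma_\nu=f_\nu(\boldsymbol\theta)/g_\nu(\boldsymbol\theta)$ for integer polynomials of degree at most $\rho$. The polynomials

$$\prod_{\nu\in U}f_\nu\prod_{\nu\notin U}g_\nu,\qquad U\subset\{1,\dots,\sigma\},$$

are linearly independent over $\mathbf Q$, because their values at $\boldsymbol\theta$ are. They have degree at most $\sigma\rho$, and so $2^\sigma\le(\sigma\rho+1)^{\rho^2}$. If $\rho\le\sigma$, this gives $\sigma\le2\rho^2\log_2(\sigma+2)$. If $\rho>\sigma$, that inequality is immediate. ■

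**Remark 1** The vertices in Corollary 1 must be assumed rational, because $\sigma$ can be superpolynomial in $L$. On the cube $[0,1]^m$ put $\pi(\mathbf x)=1+\sum_i2^{i-1}x_i$, and let $\mathcal B=\{\mathbf x\in[0,1]^m:\sum_i\min\{x_i,1-x_i\}\ge\frac12\}$. Define

$$\mathcal C=\operatorname{conv}\Big(\{(\mathbf x,h):\mathbf x\in[0,1]^m,\ 0\le h\le\sqrt{\pi(\mathbf x)}\}\ \cup\ \big(\mathcal B\times[0,2^{m+1}]\big)\Big).$$

Homogenizing the two pieces gives a single-cone formulation of length $m^{O(1)}$. A point of the cube outside $\mathcal B$ has the form $\mathbf x=(1-\tau)\mathbf x^*+\tau\mathbf y$, with $\mathbf x^*\in\{0,1\}^m$, $\mathbf y\in\mathcal B$ and $\tau\in[0,1]$. For such a point,

$$\sqrt{\pi(\mathbf x)}\le\sqrt{\pi(\mathbf x^*)}+\tau2^{m-1}\le(1-\tau)\sqrt{\pi(\mathbf x^*)}+\tau2^{m+1}.$$

Hence the first piece can be replaced by its segments over $\{0,1\}^m$. So $\mathcal C$ is a polytope, and each $(\mathbf x^*,\sqrt{\pi(\mathbf x^*)})$ is a vertex. Here $\sigma$ is the number of primes up to $2^m$, and Theorem 2 excludes a linear formulation of polynomial size.

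## A Proofs

### A.1 Proof of Lemma 5

Let $m=\mathrm{poly}$ bound $[K_{\mathbf t}:\mathbf Q]$. Suppose the minimal polynomial of a number has degree at most $m$ and coefficients of length at most $\tau$. Kannan, Lenstra and Lovász [16] compute this polynomial in polynomial time from $(m\tau)^{O(1)}$ binary digits of the number. For large $\beta=\mathrm{poly}$, the code therefore yields a minimal polynomial and an isolating interval for each $t_\ell$. Further digits can then be found by bisection.

We construct a primitive element $\alpha=\sum_\ell n_\ell t_\ell$ one term at a time. Suppose the first $\ell-1$ terms sum to a generator of $\mathbf Q(t_1,\dots,t_{\ell-1})$. All but at most $\binom m2$ values of $n_\ell$ then give a generator of $\mathbf Q(t_1,\dots,t_\ell)$. We try $n_\ell=0,\dots,m^2$, compute each degree by [16], and keep a value of largest degree. All the candidates are short by (H1).

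Multiplying $\alpha$ by the leading coefficient of its minimal polynomial gives an algebraic integer $\alpha_{\mathbf t}$. Polynomials over number fields can be factored in polynomial time [18]. Factor the minimal polynomial of $t_\ell$ over $\mathbf Q(\alpha_{\mathbf t})$, and select numerically the linear factor that vanishes at $t_\ell$. This gives the coordinates of $t_\ell$, and we let $q_{\mathbf t}$ be a common denominator of all these coordinates.

The whole computation takes time $\mathrm{poly}$ and does not involve $N$. It is therefore performed by a circuit of size $\mathrm{poly}$, which proves (a).

For (b), each number to be approximated is a simple root of an integer polynomial of length $\mathrm{poly}$. By (H2), the derivative at the root has absolute value at least $2^{-\mathrm{poly}}$, and the second derivative nearby has absolute value at most $2^{\mathrm{poly}}$. So $\mathrm{poly}$ bisection steps reach the region where Newton's method converges quadratically. Another $O(\log N)$ Newton steps, rounded to $O(N)$ digits, give error at most $2^{-N-1}$. We then round to a multiple of $2^{-N}$.

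Each step uses $\mathrm{poly}$ arithmetic operations on numbers with $N^{O(1)}$ digits. Each operation, including rounded division, has a circuit of size $N^{O(1)}$ and depth $(\log N)^{O(1)}$ [25, Chapter 3]. ■

### A.2 Proof of Lemma 10

A feasible system of rational linear inequalities and one rational quadratic inequality has a rational solution of polynomial length [23, 7]. The lemma therefore holds whenever $\mathbf v$ is rational of length $L^{O(1)}$. All rational affine spaces below have length $L^{O(1)}$, so we may assume that

$$\text{none of them has image }\{\mathbf v\}\text{ under }\mathbf G. \tag{11}$$

Among the feasible preimages of $\mathbf v$, choose $\bar{\mathbf x}$ with a maximal set of active linear inequalities. Let $\mathcal A$ be the rational affine space defined by $\mathbf{Hx}=\mathbf g$ and these active constraints, and let $\mathcal W$ be its direction space. Put $\mathcal G=\{\mathbf x\in\mathcal A:\mathbf{Dx}\succeq\mathbf 0\}$.

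As in Lemma 2, every preimage of $\mathbf v$ in $\mathcal G$ is feasible. All points of $\mathcal G$ near $\bar{\mathbf x}$ are feasible too. By convexity, $\mathbf G\mathcal G\subset\mathbf v+\mathcal K$, where $\mathcal K=\operatorname{cone}(\mathcal C-\mathbf v)$ is closed and contains no line. Consequently, an affine space that lies in $\mathcal G$ near one of its preimages of $\mathbf v$ has image $\{\mathbf v\}$.

Let $q(\mathbf x)=(\mathbf{Dx})^T\operatorname{diag}(1,-1,\dots,-1)\,\mathbf{Dx}$. The last observation and (11) give three facts in turn.

(i) No $\mathbf x\in\mathcal A$ has $\mathbf{Gx}=\mathbf v$ and $\mathbf{Dx}=\mathbf 0$. Otherwise $\mathcal A\cap\ker\mathbf D$ would violate (11). In particular $(\mathbf D\bar{\mathbf x})_0>0$, so near $\bar{\mathbf x}$ the set $\mathcal G$ is given in $\mathcal A$ by $q\ge0$.

(ii) $q(\bar{\mathbf x})=0$. Otherwise $\mathcal A$ would violate (11).

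(iii) $\nabla q(\bar{\mathbf x})$ is not orthogonal to $\mathcal W$. Otherwise $\{\mathbf x\in\mathcal A:\nabla q(\mathbf x)\perp\mathcal W\}$, on which $q$ is constant, would violate (11).

Every $\mathbf w\in\mathcal W$ with $\nabla q(\bar{\mathbf x})^T\mathbf w>0$ points into $\mathcal G$, and so $\mathbf{Gw}\in\mathcal K$. By continuity, $\mathbf G$ maps the hyperplane $\mathcal W_0=\{\mathbf w\in\mathcal W:\nabla q(\bar{\mathbf x})^T\mathbf w=0\}$ into $\mathcal K\cap(-\mathcal K)=\{\mathbf 0\}$. By (11), $\mathbf G$ is not constant on $\mathcal A$. Hence $\mathcal W_0=\mathcal W\cap\ker\mathbf G$ is rational, and $\mathbf G\mathcal A$ is a line.

The rational affine space $\mathcal A'=\{\mathbf x\in\mathcal A:\nabla q(\mathbf x)\perp\mathcal W_0\}$ contains $\bar{\mathbf x}$. By (11), it contains a rational line $\mathbf x(\tau)$ of length $L^{O(1)}$ that $\mathbf G$ maps onto $\mathbf G\mathcal A$. Define $\tau^*$ by $\mathbf{Gx}(\tau^*)=\mathbf v$, so that $\mathbf Q(\tau^*)=\mathbf Q(\mathbf v)$. Put $\mathbf w=\mathbf x(\tau^*)-\bar{\mathbf x}\in\mathcal W_0$.

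The set $\bar{\mathbf x}+\mathbf R\mathbf w$ lies in $\mathcal A'$, so $q$ is constant, and hence zero, on it. A subspace on which the Lorentz form vanishes has dimension at most one. Thus $\mathbf{Dw}$ is a multiple of $\mathbf D\bar{\mathbf x}$, and by (i) this multiple is zero.

It follows that $\mathbf x(\tau^*)$ lies in $\mathcal G$, and is therefore feasible. Moreover $\nabla q(\mathbf x(\tau^*))=\nabla q(\bar{\mathbf x})$, and the direction of the line $\mathbf x(\tau)$ is not in $\mathcal W_0$. So $\tau^*$ is a simple root of $q(\mathbf x(\tau))$, a rational polynomial of degree at most two and length $L^{O(1)}$. The point $\mathbf x(\tau^*)$ is the required preimage. ■
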